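# From Noisy Linear Equations to Random Graph Coloring: Conditional Hardness of Consistent Random CSP Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Random binary constraint satisfaction problems that enforce enough local consistency are known to be hard for resolution. We study whether they are hard for every polynomial-time algorithm. Our results assume a hypothesis of the sparse parity-with-noise type: linearly many noisy random constraints from a pairwise independent linear code cannot be efficiently distinguished from pure noise. The hypothesis includes the hardness of noisy 3XOR and is not known to follow from it.

Under this hypothesis we show that, for large $q$, a random graph with $cn$ edges and $c\le\gamma q^2$ is indistinguishable from a graph generated together with a proper $q$-coloring. Here $\gamma>0$ is an absolute constant. The density at which $q$-colorability can be refuted in polynomial time is then $\Theta(q^2)$, although colorings disappear by density $q\ln q$. More generally, for large $k$, every binary model in which each value conflicts with at most a $1/k$ fraction of the domain can hide a solution up to density $k^2/\mathrm{polylog}\,k$. The result extends to Model B and the flawless model over large domains, in a wide range of tightness.

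## 1. Introduction

Random models of the constraint satisfaction problem (CSP) are meant to supply hard instances, and it has proved difficult to guarantee that they do. The classical binary models are trivially unsatisfiable for most parameters (Achlioptas et al., 1997). The flawless model removes this defect by enforcing arc consistency (Gent et al., 2001). Gao and Culberson (2007) showed that the flawless model can still contain easy subproblems, whereas strong 3-consistency gives exponential resolution complexity at every constant density. They left open the complexity of the flawless model over large domains. They also cautioned that instances hard for resolution might be easy for other methods.

The caution is justified. Graph $q$-coloring is strongly $q$-consistent. For $q\ge3$ its sparse random instances are hard for resolution (Beame et al., 2005) and polynomial calculus (Conneryd et al., 2023). Yet spectral methods refute them once the number $c$ of edges per vertex exceeds a constant times $q^2$ (Coja-Oghlan, 2005). In fact, every binary model without a constant solution is efficiently refutable at some constant density (Chan, d'Orsi, & Xu, 2026). The question is therefore how far beyond the phase transition hardness persists. For coloring, the range at issue runs from about $q\ln q$ to about $q^2$.

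There is evidence that this range is hard. Planted solutions are nearly undetectable, in a statistical sense, in much of the satisfiable region (Achlioptas & Coja-Oghlan, 2008), and physics predicts that they stay computationally hidden well beyond it (Krzakala & Zdeborová, 2009). Bandeira et al. (2021) gave evidence from low-degree polynomials and semidefinite programs that spectral certificates are optimal. Kothari, Potechin, and Xu (2024) proved constant-degree sum-of-squares lower bounds for independent sets. Such results concern particular families of algorithms.

Reductions can address all algorithms, but the known ones reach other distributions. Those of Feige (2002) start from random formulas and produce graphs with visible structure. Those from planted clique reach random graphs whose degree grows with $n$ (Brennan, Bresler, & Huleihel, 2018).

In this paper we give a reduction from noisy linear equations to coloring the ordinary sparse random graph. It reaches the spectral bound up to a constant factor. We know of no earlier reduction of this kind. The method needs no random relabeling of values, so it applies to any model with sufficiently loose constraints. If the constraints are loose enough to force strong $k$-consistency, a solution can be hidden up to density nearly $k^2$.

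Section 2 defines the models and the hypothesis. Section 3 states the theorems and explains the reduction. Complete proofs are in Appendix A.

## 2. Random Models and Hidden Solutions

We use the following notation:

1. $n$ is the number of variables, which we also call vertices;
2. $m=\lfloor cn\rfloor$ is the number of constraints, where the *density* $c$ is a positive rational;
3. $d$ is the size of the domain $D$;
4. $t$ is the *tightness*, the number of forbidden pairs (*nogoods*) in a constraint.

All parameters except $n$ and $m$ are constants. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$.

**Definition 2.1. (Random binary CSP)** Let $\nu$ be a distribution with rational probabilities on relations $R\subseteq D\times D$. The model $\mathcal B_{n,m}[\nu]$ takes a uniformly random simple graph with $n$ vertices and $m$ edges, orients each edge at random, and gives each edge an independent relation from $\nu$.

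In *$q$-coloring*, $d=q$ and the only relation is inequality. In *Model B*, the nogoods form a uniformly random set of size $t$. In the *flawless model*, they form a uniformly random set of size $t$ outside a uniformly random perfect matching.

**Definition 2.2. (Looseness)** A relation is *$k$-loose* if every value, on either side, belongs to at most $d/k$ nogoods. It is *arc-consistent* if every value, on either side, belongs to an allowed pair.

With $k$-loose constraints, $k-1$ assigned neighbors cannot exclude all the values of a variable. The instance is therefore strongly $k$-consistent (van Beek & Dechter, 1997).

Two random objects indexed by $n$ are *indistinguishable* if every randomized polynomial-time algorithm accepts them with probabilities that differ by $o(1)$.

**Definition 2.3. (Quiet density)** A model is *quiet* at density $c$ if some randomized polynomial-time generator outputs an instance together with a solution, and the instance alone is indistinguishable from $\mathcal B_{n,m}[\nu]$.

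Deleting random constraints shows that quietness passes to lower densities.

**Lemma 2.1.** *Suppose that a model is quiet at density $c$.*

1. *A polynomial-time algorithm that never declares a satisfiable instance unsatisfiable refutes $\mathcal B_{n,m}[\nu]$ with probability $o(1)$.*
2. *If $\mathcal B_{n,m}[\nu]$ is w.h.p. unsatisfiable, every polynomial-time algorithm solves the generated instance with probability $o(1)$.*

*Proof.* In either case, a counterexample would distinguish the two distributions. □

We now describe the problem from which we reduce. Let $\Gamma$ be a finite vector space over $\mathbb F_2$. A *code* is a subspace $\mathcal C\subseteq\Gamma^\lambda$. It is *pairwise uniform* if its projection to any one or two coordinates is onto.

**Definition 2.4. (Hard code)** Fix a secret $x\in\Gamma^n$ and a noise rate $\eta$. To form a *planted sample*, choose $v_1,\dots,v_\lambda\in[n]$ independently and uniformly. Choose $z$ uniformly from $\mathcal C$ with probability $1-\eta$, and uniformly from $\Gamma^\lambda$ otherwise. The sample is
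$$(v_i,b_i)_{i\le\lambda},\qquad b_i=x_{v_i}+z_i .$$
In a *null sample*, all $v_i$ and $b_i$ are independent and uniform.

The code $\mathcal C$ is *hard* if, for every rational $\eta\in(0,1)$ and every integer $M$, a list of $Mn$ planted samples with a common uniform secret is indistinguishable from a list of $Mn$ null samples.

For a power of two $Q\ge j$, let $\mathrm{RS}_{Q,j}$ be the Reed–Solomon code of value tables of polynomials of degree less than $j$ over $\mathbb F_Q$.

**Hypothesis NL.** Every pairwise uniform code is hard.

**Hypothesis NL$_j$** (for a fixed $j\ge2$). The code $\mathrm{RS}_{Q,j}$ is hard for every power of two $Q\ge j$.

NL implies NL$_2$. Also NL$_j$ implies NL$_{j+1}$, since one can add a random word of the larger code to each sample.

For the even-weight code of length three, hardness is the noisy 3XOR assumption (Alekhnovich, 2003). In general, NL is a planted form, restricted to linear predicates, of the conjecture that pairwise independence makes random CSPs hard (Barak, Kindler, & Steurer, 2013; Feldman, Perkins, & Vempala, 2018). These predicates are NP-hard to approximate better than a random assignment does (Chan, 2016). Their random instances require sum-of-squares refutations of linear degree (Chan, 2016; Kothari et al., 2017).

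## 3. Consistency, Noisy Linear Equations, and Hard Random CSP Models

Under NL$_2$, our first theorem locates the refutation threshold for coloring up to a constant factor.

**Theorem 3.1.**

1. *Assume NL$_2$. There is $\gamma>0$ such that, for all sufficiently large $q$, the $q$-coloring model is quiet at every density $c\le\gamma q^2$.*
2. *Assume only NL$_j$, for some $j\ge2$. The same holds for $c\le\gamma_j\,q^{j/(j-1)}$, where $\gamma_j>0$.*
3. *Unconditionally, there is a constant $C$ such that $q$-colorability is w.h.p. refutable in polynomial time for $c\ge Cq^2$.*

*Proof.* See Appendix A.4. □

Part 3 is known (Coja-Oghlan, 2005) and is included for comparison. Random graphs are w.h.p. not $q$-colorable for $c>q\ln q$. Thus any one of the hypotheses NL$_j$ gives a hard range that extends polynomially far beyond the phase transition.

Part 1 also applies to independent sets, since some color class has at least $n/q$ vertices. Under NL$_2$ and for large $c$, the best upper bound on the independence number that can be certified in polynomial time has order $n/\sqrt c$. The true value has order $n\ln c/c$.

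The second theorem allows arbitrary loose relations, with occasional exceptions.

**Theorem 3.2.** *Assume NL, and let $k$ exceed a sufficiently large absolute constant. Suppose that*

1. *every relation in the support of $\nu$ is arc-consistent and has at most $d^2/100$ nogoods; and*
2. *a relation drawn from $\nu$ is $k$-loose with probability at least $1-k^{-25}$.*

*Then $\mathcal B_{n,m}[\nu]$ is quiet at every density $c\le k^2/(\ln k)^{26}$.*

*Proof.* See Appendix A.5. □

Both conditions hold if every relation is $k$-loose. This covers the generalized flawless models of Gao and Culberson whose core graphs have minimum degree at least $(1-1/k)d$, with any choice of bijections. The exponent 2 is best possible, because $k$-coloring is $k$-loose.

**Corollary 3.3.** *Assume NL. Let $d$ be sufficiently large, let*
$$(\ln d)^{31}\le t\le d^2/(\ln d)^{31},$$
*and put $\kappa=\min\{d,d^2/t\}$. The flawless model is quiet at every density $c\le\kappa^2/(\ln d)^{29}$. So is Model B if $t<d$.*

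*Proof.* See Appendix A.5. □

In both models the expected number of solutions is $d^n(1-t/d^2)^m$, so they are w.h.p. unsatisfiable for $c\ge(d^2/t)\ln d$. The bound in the corollary is at least $\ln d$ times this density. For $d\le t\le d^{2-\delta}$, with $\delta>0$ fixed, it is nearly its square.

### 3.1 One Round of the Reduction

Consider a partly colored graph. For a given color $a$, an uncolored vertex $v$ typically has on the order of $c/q$ neighbors of color $a$. Give every colored vertex a secret random *key* in $\mathbb F_Q$, and let it give up its color if its key is zero. Then $v$ can take color $a$ if all of these neighbors have key zero.

With independent keys, this event has probability exponentially small in $c/q$. Suppose instead that the keys of these neighbors are values of a random polynomial of degree at most one. They are still pairwise independent, but they now all vanish with probability $Q^{-2}$.

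An uncolored vertex then gains a color with probability about $q/Q^2$, while a colored vertex loses its color with probability $1/Q$. The gain dominates when $q$ is a large multiple of $Q$. The polynomial has room for $c/q$ evaluation points when $c/q\le Q$. Both requirements can be met when $c$ is a small multiple of $q^2$.

To put the keys on such polynomials, we redraw the edges between colored and uncolored vertices, using samples from Definition 2.4 with $b_i=0$. This requires no knowledge of the keys. Null samples leave the distribution of the graph unchanged. Planted samples produce a graph with a larger hidden partial coloring.

### 3.2 Repeating the Round

A round can color only a few vertices, since the newly colored vertices must also be compatible with one another. We therefore use a large constant number of rounds, each with a fresh secret. The reduction for one round generates all earlier secrets itself, so a hybrid argument applies.

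The same edges are redrawn many times, and they must remain random enough for this. We attach a bounded amount of history to each edge end and show that, given this history, the ends are always matched exactly uniformly. This is a colored configuration model, as used by Bordenave and Caputo (2015).

Finally, a small set of vertices remains unassigned. The generated graph is indistinguishable from a random graph, so it passes the same spectral test. Its small subgraphs are therefore sparse enough for the solution to be completed. For general constraints, each vertex keeps a list of spare values, and the completion uses a closure argument in the manner of Łuczak (1991).

## 4. Conclusions and Future Directions

Under NL, constraints loose enough to enforce strong $k$-consistency defeat all polynomial-time refutation algorithms up to density nearly $k^2$. For coloring, the bound is tight up to a constant factor. Beyond the phase transition, the same construction gives satisfiable instances whose solutions are hard to find. Its constants are very large, so it is not a practical benchmark generator.

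Several questions remain. We do not know whether noisy 3XOR alone suffices, since the reduction relies on long codes of small dimension. We have not determined the sharp constant in Theorem 3.1, and we obtain nothing for three colors. The method also does not reach the very tight recursive models of Gao and Culberson, whose consistency does not come from looseness.

## Appendix A: Proofs of the Theorems

Throughout, $c$ is a sufficiently large integer and $m=cn$. Let $\mathcal I$ consist of $m$ independent constraints, each with a uniform ordered pair of vertices, possibly equal, and a relation from $\nu$. Its graph is simple with probability tending to $e^{-c-c^2}>0$. Conditioned on this event, $\mathcal I$ is $\mathcal B_{n,m}[\nu]$.

### A.1 Certified Sparsity

Write $e(S)$ for the number of edges inside a vertex set $S$, and $H$ for the set of vertices of degree greater than $4c$. In $\mathcal I$, w.h.p.
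$$e(S)<\tfrac32|S|\quad\text{whenever }1\le|S|\le n/c^4. \tag{A.1}$$
Indeed, the failure probability is at most
$$\sum_{s\le n/c^4}(en/s)^s(ecs/n)^{3s/2}=\sum_{s\le n/c^4}\big(e^5c^3s/n\big)^{s/2}=o(1).$$

We use the following theorem of Le, Levina, and Vershynin (2017), which extends work of Feige and Ofek (2005). Let $A$ be the adjacency matrix of the binomial random graph $G(n,p)$. With probability at least $1-1/n$, the following holds for every set of at most $10/p$ vertices. If deleting the edges that meet the set leaves maximum degree $\Delta$ and adjacency matrix $A'$, then
$$\|A'-\mathbb EA\|\le C_0\big(\sqrt{np}+\sqrt\Delta\big),$$
where $C_0$ is absolute.

**Lemma A.1.** *There are an absolute constant $C_1$ and a polynomial-time test, passed w.h.p. by $\mathcal I$, such that every graph passing it has these properties:*

1. *$e(S)\le c|S|^2/n+C_1\sqrt c\,|S|$ for every $S$;*
2. *every independent set has at most $C_1n/\sqrt c$ vertices;*
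3. *the degrees of the vertices in $H$ sum to at most $e^{-c/2}n$.*

*Proof.* Let $F$ consist of the loops, the surplus copies of repeated edges, and the edges meeting $H$. Let $A'$ be the adjacency matrix of the remaining edges, and put $p=2c/n$. The test checks property 3, checks that $F$ is 2-degenerate, and checks that
$$\|A'-p\mathbf 1\mathbf 1^{\mathsf T}\|\le\lceil 4C_0\sqrt c\rceil .$$
Evaluating the quadratic form at the indicator vector of $S$ gives properties 1 and 2, since $F$ has at most $2|S|$ edges inside $S$.

In $\mathcal I$ the degrees are asymptotically Poisson with mean $2c$, so property 3 holds w.h.p. by the Poisson tail bound and concentration of the degree sequence. W.h.p. there are at most $\ln n$ loops and surplus edges. Then $F$ spans at most $n/c^4$ vertices and is 2-degenerate by (A.1).

The underlying simple graph is uniform given its number $m'$ of edges. For $m-\ln n\le m'\le m$, the graph $G(n,p)$ has exactly $m'$ edges with probability $\Omega(n^{-1/2})$. The quoted theorem therefore gives the norm bound w.h.p. □

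### A.2 States and Rewiring

We view an edge as a pair of *ports*, one at each end. Every port has a *tag*. Each tag $\tau$ specifies a relation and one of its two sides. It has a mate $\bar\tau$, which specifies the same relation and the other side, and $\bar{\bar\tau}=\tau$.

A *record* lists the ports at each vertex and their tags, and may contain other data. A *wiring* is a perfect matching of the ports in which every pair has mated tags. A *state* is a record together with a wiring. It determines a CSP instance.

**Definition A.1.** A random state is *admissible* if

- (S1) it can be sampled in expected polynomial time, and its tags come from a finite set independent of $n$;
- (S2) given the record, the wiring is uniform; and
- (S3) its instance is indistinguishable from $\mathcal I$.

A sampler as in (S1) can be cut off at a polynomial time bound with error $o(1)$. We do this without further comment. By (S3), any polynomial-time test passed w.h.p. by $\mathcal I$ is also passed w.h.p. by the instance of an admissible state.

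The *initial state* is obtained from $\mathcal I$ by numbering the ports at each vertex in random order and tagging each port with its relation and side. It is admissible. For (S2), note that a state has probability
$$m!\,n^{-2m}\prod_e\nu(R_e)\Big/\prod_v\deg(v)!\,,$$
which depends only on its record.

**Lemma A.2.** *Suppose that a randomized polynomial-time procedure is given an admissible state, and that w.h.p. either the graph is not simple or the procedure finds a solution. Then the model is quiet at density $c$.*

*Proof.* By (S3), the graph is simple with probability $e^{-c-c^2}+o(1)$. Sample up to $n$ states, and run the procedure on the first simple one. If no solution is obtained, which has probability $o(1)$, output an instance without constraints and an arbitrary assignment.

For any algorithm $\mathcal A$, apply (S3) to the test "the graph is simple and $\mathcal A$ accepts", and divide by the probability of simplicity. □

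We modify states by two operations. In an *announcement*, each vertex computes a message from a fixed finite set, in polynomial time, using the record and fresh randomness. The messages and this randomness are added to the record. Each port then appends to its tag the messages of its own vertex and of its partner's vertex.

Announcements preserve admissibility. The instance is unchanged, and conditioning on the new tags restricts the uniform wiring to those wirings that respect them.

The second operation is *rewiring*. Fix a set $\mathcal T$ of tags that contains no mated pair. Call a port a *socket* if its tag is in $\mathcal T$, and a *plug* if the mate of its tag is in $\mathcal T$.

**Lemma A.3.** *Let $\mathcal C\subseteq\Gamma^\lambda$ be a hard pairwise uniform code. Consider an admissible state in which each vertex has at most $K$ plugs. Suppose that the record efficiently determines a partition of the sockets into groups, and identifies each group $g$ with a subset of $[\lambda]$. Let $\mathcal C_g$ be the projection of $\mathcal C$ to that subset.*

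*For every $\varepsilon>0$, one can draw fresh independent uniform keys $x_v\in\Gamma$ and rematch sockets to plugs, respecting tags, so that the following hold.*

1. *Add the keys to the record, and append the key of each plug's vertex to the tags of that plug and its socket. The resulting state is admissible.*
2. *Let $y_g$ be the vector of keys received by the sockets of $g$. There is a coupling with vectors $z_g$ that, given the old state and the keys, are independent and uniform on $\mathcal C_g$, such that w.h.p. $y_g=z_g$ for all but $\varepsilon n$ groups.*

*Proof.* Choose small rationals $\beta,\eta>0$, and remove all socket–plug pairs from the wiring. The *pool* of $\tau\in\mathcal T$ is the set of currently unmatched plugs with tag $\bar\tau$. Let $N_\tau$ be its size.

Process the groups in a fixed order. Skip a group if one of its sockets has a pool smaller than $\beta n$. Otherwise, take a new sample $(v_i,b_i)_{i\le\lambda}$ and independent uniform numbers $p_i\in[K]$. Accept if

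- $b_i=0$ for all $i\in g$; and
- for $i\in g$, the $p_i$-th plugs of the vertices $v_i$ exist, are distinct, and lie in the pools of the corresponding sockets.

Repeat until a sample is accepted, and match the group to those plugs. At the end, match the remaining sockets and plugs uniformly, respecting tags. The new state is defined by running this procedure on planted samples with secret $x$.

The pool sizes, and hence the set of skipped groups, depend only on the old record. The number of unmatched sockets with tag $\tau$ always equals $N_\tau$. So at most $|\mathcal T|\beta n$ groups are skipped.

*Properties (S1) and (S3).* For both planted and null samples, each trial succeeds with conditional probability at least
$$\eta\,|\Gamma|^{-\lambda}\Big(\frac{\beta n-\lambda}{Kn}\Big)^{\lambda}.$$
There are at most $cn$ groups. Hence (S1) holds, and w.h.p. $Mn$ samples suffice for some constant $M$.

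The procedure computes the new instance without using $x$. On null samples, each group receives a uniform tuple of distinct available plugs, so the whole matching is uniform. By (S2), the output then has exactly the distribution of the old instance. On planted samples, it has the distribution of the new instance.

An algorithm distinguishing the two instances would therefore contradict the hardness of $\mathcal C$: sample the old state, run the procedure on the given samples, and apply the algorithm. This proves (S3).

*Property (S2).* Condition on the old record and on $x$. Let $\mu_g$ be the mixture of the uniform distributions on $\mathcal C_g$ and $\Gamma^g$, with weights $1-\eta$ and $\eta$. When $g$ is processed, let $W_g(y)$ count the available tuples of plugs with key vector $y$. Each such tuple is chosen with probability
$$\frac{\mu_g(y)}{\sum_{y'}\mu_g(y')\,W_g(y')}. \tag{A.2}$$

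Let $N_{\tau,a}$ be the number of plugs with key $a$ in the pool of $\tau$. The function $W_g$ depends only on these counts, and the counts depend only on the key vectors received by earlier groups. The probability of the final uniform completion depends only on the pool sizes.

Consequently, all matchings that deliver the same key to each socket are equally likely. The rest of the wiring is uniform and independent of this matching. This is (S2) for the new record.

*The coupling.* Put
$$Z=\sum_{\tau,a}\Big|N_{\tau,a}-\frac{N_\tau}{|\Gamma|}\Big|,$$
and let $Z_i$ be its value after $i$ groups have been processed. The keys are independent and each vertex has at most $K$ plugs, so $\mathbb EZ_0=O(\sqrt n)$.

For a group that is not skipped, with socket tags $\tau_i$,
$$W_g(y)=\Big(1+O\big((Z+1)/n\big)\Big)\prod_{i\in g}\frac{N_{\tau_i}}{|\Gamma|}.$$
By (A.2), the conditional distribution of $y_g$ is within total variation distance $O((Z+1)/n)$ of $\mu_g$.

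Every coordinate of $\mu_g$ is uniform. Thus each difference $N_{\tau,a}-N_\tau/|\Gamma|$ has bounded increments with conditional mean $O((Z+1)/n)$. Its martingale part has expected absolute value $O(\sqrt n)$, so
$$\mathbb EZ_i\le O(\sqrt n)+O(1/n)\sum_{i'<i}\mathbb EZ_{i'}.$$
Since $i\le cn$, the discrete Gronwall inequality gives $\mathbb EZ_i=O(\sqrt n)$ uniformly in $i$.

At each step, optimally couple $y_g$ with a vector $z_g$ that is uniform on $\mathcal C_g$ given the entire past. For skipped groups, draw $z_g$ independently. The vectors $z_g$ then have the required independence.

Over the groups not skipped, the conditional probabilities of disagreement sum to at most $\eta cn$ plus a nonnegative term of expectation $O(\sqrt n)$. By Azuma's and Markov's inequalities, w.h.p. at most $(|\mathcal T|\beta+\eta c+o(1))n$ groups disagree. This is less than $\varepsilon n$ when $\beta$ and $\eta$ are small. □

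Rewiring preserves degrees and all earlier tags. In particular, the messages that a tag attributes to the two ends of an edge remain correct for its new ends.

### A.3 The Placement Lemma

Consider an admissible state whose record specifies a set $P$ of *participants*, each with *options* $1,\dots,r$. The tags mark some edges between participants as *active*, and each participant has at most $K$ active ports.

The tags of an active edge specify which pairs of options *conflict*. Each option conflicts with at most $w$ options at the other end. For each conflicting pair, the tags also prescribe a *concession* in $[J]$ for each end.

**Lemma A.4.** *Let $j\ge2$, and let $Q\ge j$ be a power of two with*
$$2Kw\le Q^j,\qquad Q^{j-1}\le r\le Q^j.$$
*Assume NL, or only NL$_j$ if $J=w=1$. For all positive integers $T,h$ and every $\varepsilon>0$, announcements and rewirings of active edges lead to an admissible state in which some participants are placed. Each placed participant has one option and a set of concessions, and the following hold.*

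1. *If an active edge joins placed vertices with conflicting options, at least one end has made its prescribed concession.*
2. *W.h.p. at most $e^{-Tr/(8Q^j)}|P|+\varepsilon n$ participants are not placed.*
3. *W.h.p. at most $(TJw/Q)^h|P|+\varepsilon n$ participants have made $h$ or more concessions.*

*Proof.* Initially every participant is *waiting*. We perform $T$ rounds, with keys in $\Gamma=\mathbb F_Q^{[J]\times[w]}$.

*One round.* The participants announce their status and, if placed, their option. The sockets are the active ports of waiting vertices whose partners are placed.

Consider a socket of a waiting vertex $v$. List the options of $v$ that conflict with the partner's option. To the $i$-th of these, assign coordinate $(u,i)$ of the key received at this socket, where $u\in[J]$ is the concession prescribed for the partner.

Each option $a$ of $v$ thus has a set $E_a$ of assigned coordinates, at most one from each socket. These sets are disjoint and have total size at most $Kw$. Call $a$ *open* if $|E_a|\le Q$. At most $Kw/Q\le r/2$ options are not open.

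For each open $a$, associate distinct points of $\mathbb F_Q$ with the members of $E_a$. Define a code $\mathcal C_v$ on the sockets of $v$ by requiring, for each open $a$, that the coordinates in $E_a$ be the values at these points of a polynomial of degree less than $j$. All other coordinates are free. Two sockets contain at most two members of each $E_a$, so $\mathcal C_v$ is pairwise uniform.

Apply Lemma A.3 with one group for each waiting vertex and a small error parameter $\varepsilon'$. For $\mathcal C$, take the product of all pairwise uniform codes over $\Gamma$ of length at most $K$. This product is pairwise uniform.

If $J=w=1$, take instead $\mathcal C=\mathrm{RS}_{Q,j}$. Make each nonempty $E_a$ with $a$ open a group, and make every other socket a singleton group. In both cases, the ideal key vectors of the waiting vertices are independent and uniform on the codes $\mathcal C_v$.

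After the rewiring, the vertices act as follows.

- A previously placed vertex makes concession $u$ if some coordinate $(u,i)$ of its key is zero.
- An open option $a$ is *lucky* if all its coordinates in $E_a$ are zero and $\max\{0,j-|E_a|\}$ further independent uniform elements of $\mathbb F_Q$ are zero.
- A waiting vertex announces its first lucky option, if it has one. It is placed with that option unless a conflicting option is announced across an active edge.

*Property 1.* Vertices placed in the same round do not conflict. If $v$ is placed with option $a$, every previously placed neighbor in conflict with $a$ has a zero in the assigned coordinate, and so makes the prescribed concession. Edges between placed vertices are not rewired in later rounds.

*Property 2.* Condition on the state before a rewiring, and first use the ideal key vectors. The edges between waiting vertices are fixed. All open options are lucky independently, each with probability $Q^{-j}$. A waiting vertex therefore announces an option with probability at least
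$$1-e^{-r/(2Q^j)}\ge \frac r{4Q^j}.$$
If it has no active loop, the conditional probability of a conflicting announcement is at most $KwQ^{-j}\le1/2$. It is thus placed with probability at least $\rho=r/(8Q^j)$.

The expected number of active loops is $O(1)$. Indeed, by (S2), each of the $N$ active ports with a given tag is matched to its own vertex with probability at most $K/N$.

The number of vertices placed in the ideal round has variance $O(n)$, since each outcome depends only on one vertex and its at most $K$ active neighbors. W.h.p. the real and ideal outcomes differ at no more than $(K+1)\varepsilon'n$ vertices. So w.h.p. a round reduces the number $W$ of waiting vertices to at most
$$(1-\rho)W+(K+2)\varepsilon'n.$$
Taking $\varepsilon'=\varepsilon/(T(K+2))$ proves property 2.

*Property 3.* The number of concessions of a vertex is at most the number of zero coordinates in its $T$ keys. These numbers are independent binomial variables with parameters $TJw$ and $1/Q$. Each is at least $h$ with probability at most $(TJw/Q)^h$. Chebyshev's inequality completes the proof. □

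### A.4 Proof of Theorem 3.1

Part 3 follows from Lemma A.1(2), since a $q$-colorable graph has an independent set of size at least $n/q$. Part 1 is the case $j=2$ of part 2. It remains to hide a coloring with $O_j(c^{1-1/j})$ colors, for all sufficiently large $c$.

Start from the initial state with every vertex uncolored. Put $\phi_i=(3/4)^i$, and run phases $i=0,1,\dots$ as long as $\phi_i\ge c^{-1/2}$. We maintain an admissible state and a proper partial coloring, whose uncolored set $U$ w.h.p. satisfies $|U|\le\phi_in$ at the start of phase $i$.

The current graph w.h.p. passes the test of Lemma A.1, so
$$e(U)\le(1+C_1)\,c\phi_i\,|U|.$$
Let $K=\lceil4(1+C_1)c\phi_i\rceil$. The participants are the vertices of $U$ whose degree within $U$ is at most $K$. W.h.p. they make up at least half of $U$. All edges between participants are active. Two announcements put this information into the record and the tags.

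Let $Q$ be the least power of two with $Q^j\ge2K$. For large $c$ we have $Q\ge\max\{64,j\}$. The options are $r=64Q^{j-1}$ new colors, and two options conflict when they are equal. The only concession is to give up one's color.

Apply Lemma A.4 with
$$J=w=h=1,\qquad T=Q/4,\qquad \varepsilon=\phi_i/40.$$
Color each placed vertex that has made no concession with its option. The coloring stays proper by property 1, and because no edge at a previously colored vertex was rewired.

By properties 2 and 3, w.h.p. at most $(e^{-2}+1/4)|P|+2\varepsilon n$ participants remain uncolored. The new uncolored set therefore has size at most
$$|U|-0.6|P|+2\varepsilon n\le0.7|U|+0.05\,\phi_in\le\phi_{i+1}n.$$

Phase $i$ uses $O_j((c\phi_i)^{1-1/j})$ colors, and these numbers sum to $O_j(c^{1-1/j})$.

After the last phase, w.h.p. $|U|\le n/\sqrt c$. By Lemma A.1, every $S\subseteq U$ then has $e(S)\le(1+C_1)\sqrt c\,|S|$. If the graph is simple, $U$ can be colored greedily with $O(\sqrt c)$ further colors.

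Thus at most $C_jc^{1-1/j}$ colors are used, for some constant $C_j$. Given a large $q$, take $c=\lfloor(q/C_j)^{j/(j-1)}\rfloor$ and apply Lemma A.2. □

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

It suffices to take $c=\lceil k^2/(\ln k)^{26}\rceil$. We first isolate the *exceptional* edges, whose relations are not $k$-loose. Let $Y_0$ be the set of their ends. Form $Y$ from $Y_0$ by repeatedly adding a vertex with at least two neighbors in the current set.

**Lemma A.5.** *In an admissible state, w.h.p. the following holds if the graph is simple: $|Y|\le n/k^{20}$, and each component of the graph induced on $Y$ has at most one cycle. In that case, the sub-instance on $Y$ has a solution that can be found in polynomial time.*

*Proof.* The property is testable in polynomial time, so it suffices to prove it for $\mathcal I$. W.h.p. $|Y_0|\le4n/k^{23}$.

At any stage in the formation of $Y$, the current set $S$ satisfies $e(S)\ge2|S\setminus Y_0|$. By (A.1), its size never exceeds $4|Y_0|$. The same inequality holds for each component $S$ of the final set, so $|S\cap Y_0|\ge|S|/4$.

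A component on $s$ vertices therefore has a spanning tree with at least $s/8$ exceptional edges, obtained by extending a maximal forest of exceptional edges. The expected number of such trees with two additional edges is at most
$$\sum_s\binom ns s^{s-2}\,s^4\,2^s\,k^{-25s/8}\Big(\frac{2c}n\Big)^{s+1}\le\frac{2c}{n}\sum_s s^2\big(4ec\,k^{-25/8}\big)^s=O(1/n).$$

To solve a cycle, discard at each of its vertices the values that lie in more than $d/4$ nogoods of either incident cycle constraint. At most $2d/25$ values are discarded. Now assign values around the cycle. Assigned neighbors exclude at most $d/2$ further values, so a choice always remains. Arc consistency extends the assignment along trees. □

**Proof of Theorem 3.2.** Set
$$h=\lceil2\log_2k\rceil,\qquad \ell=16h,\qquad r=\lfloor k/\ell^2\rfloor .$$

*Step 1: bundles.* In the initial state, every vertex draws and announces $r$ *bundles*, each a sequence of $\ell$ independent uniform values. Two bundles conflict across an edge if some pair of their entries is a nogood. An edge $uv$ is *good* if it is $k$-loose and the following hold, also with $u$ and $v$ exchanged.

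- (G1) In each bundle of $u$, at most 8 entries conflict with any given bundle of $v$.
- (G2) Each bundle of $u$ conflicts with at most $\ell$ bundles of $v$.
- (G3) For each bundle of $u$, at most $d/k^3$ values of $v$ conflict with more than 8 of its entries.

Consider a $k$-loose edge that is not a loop. A uniform value conflicts with a fixed bundle with probability at most $\ell/k$, and a random bundle does so with probability at most $\ell^2/k\le1/r$. The three conditions therefore fail with probabilities at most
$$2r^2(\ell^2/k)^9,\qquad 2r/\ell!,\qquad 2rk^3(\ell/k)^9,$$
where the last bound uses Markov's inequality. So an edge that is not a loop fails to be good with probability at most $k^{-4}$.

The participants are the vertices outside $H$ all of whose edges are good. All edges between participants are active. Given the graph, vertex-disjoint edges are good independently, so Chebyshev's inequality and Lemma A.1(3) show that w.h.p. at most $n/k^2$ vertices are not participants.

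*Step 2: lists.* The options of a participant are its bundles. A concession deletes a specified set of 8 positions from the chosen bundle. By (G1), for each conflicting pair and each end, we can prescribe a concession that removes the conflict.

Let $Q$ be the largest power of two that is at most $r/\ell^{10}$. Apply Lemma A.4 with
$$j=2,\quad K=4c,\quad w=\ell,\quad J=\binom\ell8,\quad T=\Big\lceil\frac{16Q^2\ln k}{r}\Big\rceil,\quad\varepsilon=k^{-2}.$$
Since $Q\ge k/(4\ell^{12})$, the requirements $8c\ell\le Q^2$ and $Q\le r\le Q^2$ hold for large $k$. Also $T\le\ell Q^2/(2r)$, so
$$e^{-Tr/(8Q^2)}\le k^{-2},\qquad \frac{TJw}{Q}\le\frac{\ell^{10}Q}{2r}\le\frac12 .$$

Hence w.h.p. all but $4n/k^2$ participants are placed and make fewer than $h$ concessions. The undeleted entries of such a vertex form its *list*. By property 1 of Lemma A.4, the lists of adjacent vertices have no conflicting entries.

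*Step 3: completion.* From now on the instance is fixed. We may assume that its graph is simple and that the conclusions of Lemmas A.1 and A.5 hold. With $B=(1+C_1)\sqrt c$,
$$e(S)\le B|S|\quad\text{whenever }|S|\le n/\sqrt c. \tag{A.3}$$

Let $X$ initially consist of the vertices without lists, the vertices of $H\cup Y$, and the neighbors of $H\cup Y$. Its size is at most $6n/k^2$. Assign $Y$ by Lemma A.5. Every other vertex has at most one neighbor in $Y$, and all its constraints are $k$-loose.

Repeat the following steps, and abort if $|X|$ reaches $n/k$.

- (a) While some vertex outside $X$ has more than $2B$ neighbors in $X$, add it to $X$.
- (b) Order the unassigned vertices of $X$ so that each has at most $2B$ earlier neighbors among them, as (A.3) permits. Assign each in turn a uniformly random *permitted* value. A value is permitted if it is compatible with all assigned neighbors and conflicts with at most 8 entries in the list of each neighbor outside $X$. Delete the conflicting entries from those lists.
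- (c) Add to $X$, one at a time, the vertices whose lists are empty. If there are none, stop.

A vertex assigned in (b) has at most $2B$ neighbors assigned in the current pass. It has at most $2B$ neighbors assigned earlier: in the first pass it has at most one, and in later passes it was outside $X$ after the previous step (a). These neighbors exclude at most $4Bd/k$ values.

If the vertex has a neighbor outside $X$, its degree is at most $4c$, and its edges to such neighbors are good. By (G3), the second requirement excludes at most $4cd/k^3$ values. So at least $d/2$ values are permitted.

While a vertex $u$ is outside $X$, at most $2B$ of its neighbors are assigned. Each assignment deletes something from its list with conditional probability at most $2\ell/k$, and deletes at most 8 entries. The list starts with more than $8h$ entries, so it becomes empty with probability at most
$$(4B\ell/k)^h\le2^{-h}\le k^{-2}.$$
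With probability at least $1/2$, step (c) therefore adds at most $2n/k^2$ vertices in total.

If step (a) has added $y$ vertices, then $2By\le e(X)\le B|X|$, so $y\le|X|/2$. On the event just described, $|X|\le16n/k^2<n/k$ throughout, and the procedure does not abort.

When it stops, give each vertex outside $X$ any remaining entry of its list. All constraints are then satisfied. Repeating Step 3 independently $n$ times makes the failure probability $o(1)$, and Lemma A.2 completes the proof. □

**Proof of Corollary 3.3.** The relations in question are arc-consistent and have $t\le d^2/100$ nogoods. The number of nogoods containing a given value is hypergeometric with mean $t/d$.

Put $z=36(d/\kappa)\log_2d$. Since $z\ge6t/d$, the Chernoff bound shows that this number exceeds $z$ with probability at most $2^{-z}\le d^{-36}$.

Take $k=\lfloor d/z\rfloor$, so that $\kappa/(60\ln d)\le k\le d$. A random relation is $k$-loose except with probability $2d^{-35}\le k^{-25}$. For large $d$, Theorem 3.2 applies, and
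$$\frac{k^2}{(\ln k)^{26}}\ge\frac{\kappa^2}{(\ln d)^{29}}.\qquad\square$$
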